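# Writing Out $\ell_p$ Flows and $\ell_p$ Regression Solutions in Two Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the underdetermined regression problem

$$\min_{Ax=b}\|x\|_p,\qquad A\in\mathbb R^{n\times d},\quad n\ll d,$$

when the columns of $A$ arrive in a stream. For $p>1$, the optimal cost can be estimated from a small one-pass summary, but recovering a near-optimal solution from a summary takes $\Omega(d)$ bits. We ask whether a one-pass summary suffices if the columns are shown once more and each $x_j$ must be written as column $j$ goes by.

It does. For $p\in[2,\infty]$, we write a $(1+\varepsilon)$-approximate solution satisfying $Ax=b$ exactly while storing $\tilde O(\varepsilon^{-4}n)$ columns. This gives two-pass semi-streaming algorithms that output near-optimal maximum flows and electrical flows on capacitated undirected graphs. For general matrices, the resulting $\tilde O(n^2)$ dependence of the bit complexity on $n$ is optimal. Space $\mathrm{poly}(n,\varepsilon^{-1},\log d)$ also suffices for each $p\in(1,2)$, but not for $p=1$.

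The algorithm corrects its own errors during the second pass, and we show that it must keep state to do so. If each $x_j$ is computed from the summary and column $j$ alone, then a $\beta$-approximation for $p=\infty$ requires $2^{\Omega(\sqrt n/\beta)}$ bits, on instances where our algorithm uses $\mathrm{poly}(n)$.

## 1 Introduction

A minimum norm solution of an underdetermined linear system typically uses every column of the matrix. Given $A$ with columns $a_1,\dots,a_d\in\mathbb R^n$, write

$$\mathrm{OPT}(b)=\min_{Ax=b}\|x\|_p. \tag{1}$$

If $A$ is the incidence matrix of an undirected graph, with each column scaled by the capacity of its edge, this is the $\ell_p$ flow problem. It includes electrical flow ($p=2$) and maximum flow ($p=\infty$).

Chakrabarti et al. (2025) studied (1) in column-arrival streams. For $p\ge2$, they estimate the cost to within $1+\varepsilon$ in one pass by storing $\tilde O(\varepsilon^{-2}n)$ columns. They also prove that, for every $p>1$, decoding a near-optimal solution from memory requires $\Omega(d)$ bits. Accordingly, their sublinear space algorithms for finding a solution have polynomial distortion.

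The hard instance for that lower bound is a single row of signs, and its optimal solution is $x_j=a_j$. It is hard only because the algorithm has forgotten the input. This suggests a different question: *does a one-pass summary contain enough information to write down a solution, if the algorithm is reminded of the columns one at a time?*

**Definition 1.1** (Replay algorithms). A *replay algorithm* reads $a_1,\dots,a_d$ and $b$ once, with $b$ at any position. It then reads the columns again in the same order, and must send $x_j$ to a write-only output before seeing $a_{j+1}$. It is a *$\beta$-approximation* if, with probability at least $2/3$, both $Ax=b$ and $\|x\|_p\le\beta\cdot\mathrm{OPT}(b)$. It is *memoryless* if $x_j$ depends only on $j$, $a_j$, random coins, and the memory left by the first pass.

The closest earlier work is that of van den Brand et al. (2026), who observed that reporting flows during the last pass evades the lower bound above. They solve the harder problem of directed minimum-cost flow to high accuracy, using $\tilde O(\sqrt n)$ passes and $\tilde O(n^{1.5})$ space. Iterative methods for approximate undirected flow, such as that of Sherman (2013), also spend a pass on each iteration when simulated directly. A replay algorithm cannot iterate, since it must start writing before it has measured the residual of any solution computed from its summary. We know of no earlier constant-pass semi-streaming algorithm that outputs a constant-factor approximate maximum flow or electrical flow.

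### 1.1 Our Contributions

We fix $p$ and put $q=p/(p-1)$ and $\bar q=\max\{q,2\}$. Constants may depend on $p$, and $\tilde O(\cdot)$ hides powers of $\log d$. We assume that $d\ge n$ is known, that $A$ and $b$ have integer entries bounded by $\mathrm{poly}(d)$, and that $Ax=b$ is feasible. "With high probability" means with probability $1-d^{-C}$ for any desired constant $C$. Space is the memory carried from one stream update to the next. We do not analyze the time or scratch space used to solve regression problems on the stored columns.

#### 1.1.1 Writing a near-optimal solution

**Theorem 1.** *Let $p\in(1,\infty]$ and $\varepsilon\in(0,1)$. There is a replay algorithm that, with high probability, writes $x$ with $Ax=b$ and $\|x\|_p\le(1+\varepsilon)\mathrm{OPT}(b)$. It stores*

$$\tilde O\big(\varepsilon^{-2\bar q}\,n^{\bar q-1}\big)$$

*columns, each with a label of $O(\log d)$ bits. It uses $O(n^2\log d)$ further bits in general, and $O(n\log d)$ further bits on graphs.*

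On graphs with $p\in[2,\infty]$, the total is $\tilde O(\varepsilon^{-4}n)$ bits. For maximum $s$–$t$ flow, take $b=e_s-e_t$ and rescale the output using a one-pass estimate of $\mathrm{OPT}(b)$. The resulting flow respects every capacity, is exactly conserved, and has at least $1-O(\varepsilon)$ times the maximum value.

Sampling provides two imperfect solutions. A sparse vector $s$ satisfies the constraints but overloads the sampled columns. A dense vector $\phi$, whose $j$-th entry can be computed on seeing $a_j$, has the right norm but violates the constraints. We couple the two so that $s-\phi$ is a sum of a few vectors of independent sampling noise. We then write $\phi$ while routing this noise, as it appears, by an approximate electrical flow on the columns still to come. Electrical routing can be poor in $\ell_p$ for worst-case demands, but we show that it is good for such noise.

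#### 1.1.2 Limits of replay

For $p=2$, storing $AA^\top$ gives the memoryless rule $x_j=a_j^\top(AA^\top)^{+}b$. One might expect dual potentials from a sparsifier to give similar rules for other $p$, or in less space on graphs. The next two theorems show that this fails in general.

**Theorem 2.** *Let $p=\infty$, $d=2^n$, and $1\le\beta\le c\sqrt n$ for a small absolute constant $c$. A memoryless $\beta$-approximation requires $2^{\Omega(\sqrt n/\beta)}$ bits, even when all entries lie in $\{0,\pm1\}$.*

**Theorem 3.** *Let $p\in[2,\infty)$. A memoryless $\beta$-approximation requires $\Omega(n^{1+2/p}/\beta^2)-O(n)$ bits, even on simple graphs with capacities in $\{0,1\}$.*

We also bound the power of general replay algorithms.

**Theorem 4.** *A replay algorithm that is a $\beta$-approximation requires*

1. *$\Omega(n^2)$ bits, for every $p$ and $\beta$;*
2. *$\Omega((\sqrt n/\beta^2)^q)$ bits, for $p\in(1,2)$;*
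3. *$\Omega(n^D)$ bits, for $p=1$, any constant $D\ge1$, and $\beta\le c_Dn^{1/4}$, where $c_D>0$ depends only on $D$.*

| Model | Range of $p$ | Distortion | Space (bits) | Reference |
|---|---|---|---|---|
| Replay | $[2,\infty]$ | $1+\varepsilon$ | $\tilde O(\varepsilon^{-4}n^2)$ | Theorem 1 |
| Replay, graphs | $[2,\infty]$ | $1+\varepsilon$ | $\tilde O(\varepsilon^{-4}n)$ | Theorem 1 |
| Replay | $(1,2)$ | $1+\varepsilon$ | $\tilde O(\varepsilon^{-2q}n^q)$ | Theorem 1 |
| Memoryless | $\infty$ | $\beta$ | $2^{\Omega(\sqrt n/\beta)}$ | Theorem 2 |
| Memoryless, graphs | $[2,\infty)$ | $O(1)$ | $\Omega(n^{1+2/p})$ | Theorem 3 |
| Replay | $[1,\infty]$ | any | $\Omega(n^2)$ | Theorem 4 |
| Replay | $(1,2)$ | $O(1)$ | $\Omega(n^{q/2})$ | Theorem 4 |
| Replay | $1$ | $o(n^{1/4})$ | $n^{\omega(1)}$ | Theorem 4 |

Table 1: Space needed to write an exactly feasible solution in the second pass.

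### 1.2 Open Questions

Our bounds leave a gap for $p<2$, and we have not optimized the dependence on $\varepsilon$.

**Question 1.2.** *Can a replay algorithm match the $\tilde O(\varepsilon^{-2}n^{\bar q/2})$ columns of a flow sparsifier?*

Our algorithm also relies on knowing which sampled columns are still to come.

**Question 1.3.** *Does Theorem 1 hold if the order of the columns changes between the passes?*

## 2 The First Pass via Reverse Online Lewis Weights

The first pass collects independent samples in which each column is weighted by its importance relative to the columns after it. This combines the reverse online leverage scores of Braverman et al. (2020) with the online Lewis weights of Woodruff & Yasuda (2023).

For $L\succeq0$, we interpret $a^\top L^{-1}a$ using the pseudoinverse if $a$ is in the range of $L$, and as $\infty$ otherwise. We need two concentration bounds. The first is a variant of the adaptive row sampling theorem of Goranci et al. (2026) that allows signed multipliers. Appendix A gives a proof.

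**Lemma 2.1.** *Let $(\mathcal F_k)_{k=0}^m$ be a filtration, fix $B_0=M_0\succeq0$, and let*

$$B_k=B_{k-1}+z_kz_k^\top,\qquad M_k=M_{k-1}+\rho_kz_kz_k^\top\succeq0.$$

*Here $z_k$ is $\mathcal F_{k-1}$-measurable, and $\rho_k$ is $\mathcal F_k$-measurable with conditional mean $1$. Put $\theta_k=z_k^\top M_{k-1}^{-1}z_k$. Suppose that $|\rho_k-1|\theta_k$ and $\mathrm{Var}(\rho_k\mid\mathcal F_{k-1})\theta_k$ are at most $\gamma\le1/2$, where $0\cdot\infty=0$. Then $\frac12B_k\preceq M_k\preceq\frac32B_k$ for all $k$, except with probability $m/(\cosh(1/\sqrt{8\gamma})-1)$.*

**Fact 2.2** (Martingale Chernoff bound). *If $X_k\in[0,\tau]$ are adapted to $(\mathcal F_k)$, then with high probability $\sum_kX_k\le\frac32\sum_k\mathbb E[X_k\mid\mathcal F_{k-1}]+O(\tau\log d)$.*

For large constants $C_0$ and $C_1$, set

$$N=C_0n\log d,\qquad \Lambda=N^{\bar q/2-1},\qquad K=\lceil\varepsilon^{-\bar q}\log^{C_1}d\rceil.$$

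We assume $K\le d$, since otherwise we can store $A$. Zero columns receive $x_j=0$ and are ignored.

We use samples numbered $0,\dots,R$, where $R=O(K\log d)$, and call sample $0$ the *pilot*. Draw independent labels $U_j^i$ uniformly from the multiples of $2^{-\lceil\log_2d\rceil}$ in $(0,1]$. For a prefix $a_1,\dots,a_t$, put $\tilde L_{t+1}=0$ and define, for $j=t,\dots,1$,

$$\begin{aligned}
\omega_j&=\min\big\{1,\max\{1/d,\ (a_j^\top\tilde L_{j+1}^{-1}a_j)^{q/2}\}\big\},\qquad g_j=\omega_j^{1-2/q},\qquad v_j=\sqrt{g_j}\,a_j,\\
\pi_j&=\min\{1,K\Lambda\omega_j\}\text{ rounded up to a power of }2,\\
w_j^i&=\mathbf 1[U_j^i\le\pi_j]/\pi_j,\qquad \tilde L_j=\tilde L_{j+1}+w_j^0v_jv_j^\top.
\end{aligned}\tag{2}$$

Let $L_j=\sum_{k=j}^tv_kv_k^\top$. Call $j$ *light* if $\pi_j<1$, and a *pivot* if $a_j\notin\mathrm{span}(a_{j+1},\dots,a_t)$. The pivots form a basis of the span of the prefix, and they have $\omega_j=\pi_j=1$. By construction,

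$$\omega_j<1\implies v_j^\top\tilde L_{j+1}^{-1}v_j\le\omega_j,\tag{3}$$

with equality unless $\omega_j=1/d$.

**Lemma 2.3.** *With high probability over the pilot, the following hold for all prefixes and all $j$.*

- *(a) $\frac12L_j\preceq\tilde L_j\preceq\frac32L_j$.*
- *(b) $v_j^\top L_j^{-1}v_j\le\frac32\omega_j$.*
- *(c) $\sum_j\omega_j\le N$.*
- *(d) The weight $\omega_j'$ of column $j$ in any longer prefix is at most $\Theta\omega_j$, where $\Theta=5^{\bar q/2}\Lambda$.*

*Proof.* Reveal the pilot labels from right to left. By (3), Lemma 2.1 applies with $\gamma=1/K$, giving (a). Part (b) is trivial when $\omega_j=1$, and otherwise follows from (a) and (3).

For (c), we use the determinant argument of Cohen et al. (2016) and Woodruff & Yasuda (2022). For a non-pivot, let $\ell_j=v_j^\top L_{j+1}^{-1}v_j$. Then

$$\omega_j\le1/d+\min\{1,2\ell_j\}\le1/d+3\ln(1+\ell_j).$$

Passing from $L_{j+1}$ to $L_j$ multiplies the pseudodeterminant by $1+\ell_j$ at a non-pivot. At a pivot, the factor is the squared distance from $a_j$ to the span of the later columns. The pivot factors multiply to the Gram determinant of the pivots, which is a positive integer. The pseudodeterminant of $L_1$ is at most $d^{O(n)}$, and there are at most $n$ pivots, so (c) follows.

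For (d), use primes for the longer prefix. If $q\le2$, we show $\omega_j'\le3\omega_j$ by downward induction on $j$. The hypothesis gives $g_k'\ge3^{1-2/q}g_k$ for $j<k\le t$. By (a), $\tilde L'_{j+1}\succeq3^{-2/q}\tilde L_{j+1}$, which gives the claim for $j$.

If $q>2$, fix $y$ and let $E'=y^\top L'_{j+1}y$. By (b), $(a_k^\top y)^2\le\frac32(\omega_k')^{2/q}E'$ for $k>j$. Hence

$$\sum_{j<k\le t}|a_k^\top y|^q\le\big(\tfrac32E'\big)^{q/2-1}\sum_{j<k\le t}g_k'(a_k^\top y)^2\le\big(\tfrac32E'\big)^{q/2}.$$

Hölder's inequality and (c) now give $y^\top L_{j+1}y\le\frac32N^{1-2/q}E'$. By (a), $\tilde L_{j+1}\preceq\frac92N^{1-2/q}\tilde L'_{j+1}$, which implies (d). $\square$

**Lemma 2.4.** *With high probability, one pass computes all the samples (2) for $t=d$ while storing $\tilde O(K^2n^{\bar q-1})$ labeled columns.*

*Proof.* When $a_t$ arrives, draw its labels and store a record $(i,t,a_t,U_t^i)$ for each $i$. Evaluate (2) on the stored columns, treating a missing record as an unsampled column. Then discard the records with $U_j^i>2\Theta\pi_j$.

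By Lemma 2.3(d), a discarded record is unsampled in every longer prefix. By induction, the computed values therefore agree with (2). For fixed $i$ and $t$, apply Fact 2.2 from right to left. The number of surviving records is $O(\Theta\sum_j\pi_j+\log d)=O(KN^{\bar q-1})$. Summing over $i$ proves the lemma. $\square$

## 3 Writing a Good Solution in the Second Pass

We now prove Theorem 1. From here on, $t=d$ and $\eta=\varepsilon/10$. Given $j$ and $a_j$, the stored pilot determines $\omega_j$ and $\pi_j$. Conditioned on the pilot, the other samples are independent copies of a diagonal matrix $W=\mathrm{diag}(w)$ with independent entries of mean $1$. We call these samples *fresh*. Each contains all the pivots. Note that $\mathrm{OPT}$ is a norm on the column span.

**Fact 3.1** (Lewis weight sampling; Woodruff & Yasuda, 2023, Theorems 1.3 and 5.2 and Appendix A). *Suppose that $\sum_j\omega_j\le N$, and that each $v_j=\omega_j^{1/2-1/q}a_j$ has leverage score $O(\omega_j)$ among $v_1,\dots,v_d$. Independently set $w_j=1/\pi_j$ with probability $\pi_j$ and $w_j=0$ otherwise, where $\pi_j\ge\min\{1,\eta^{-2}N^{\bar q/2-1}\omega_j\log^Cd\}$ for a large constant $C$. Then with high probability, $\sum_jw_j|a_j^\top y|^q=(1\pm\eta/2)\|A^\top y\|_q^q$ for all $y$.*

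**Fact 3.2** (Ledoux & Talagrand, 1991, Theorem 6.21). *Let $S$ be a sum of independent mean-zero vectors in a normed space, each of norm at most $\tau$. With high probability, $\|S\|=O(\log d)(\mathbb E\|S\|+\tau)$.*

### 3.1 Estimating One Coordinate at a Time

Fix $b'$ in the column span. Let $X(W)$ minimize

$$\|x\|_{p,W}=\Big(\sum_jw_j|x_j|^p\Big)^{1/p}$$

over vectors supported on the sample that satisfy $AWx=b'$. For $p=\infty$, use the maximum over the support and break ties by a fixed rule. Let $W^{+j}$ be $W$ with $w_j$ set to $1/\pi_j$, and define

$$Z_j(W)=X_j(W^{+j}).$$

This can be computed from the stored data, $j$ and $a_j$. The device of solving on a sample together with the current item comes from leave-one-out prediction (Haussler et al., 1994) and online linear programming (Kesselheim et al., 2014).

**Lemma 3.3.** *Fix a pilot satisfying Lemma 2.3. Let $\nu=\mathrm{OPT}(b')$, and let $\phi$ be the average of $Z(W)$ over $K$ fresh samples. With high probability,*

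$$\|\phi\|_p\le(1+\eta)\nu,\qquad|\phi_j|\le2\pi_j^{1/p}\nu\ \text{ for all }j,\qquad\mathrm{OPT}(b'-A\phi)\le\eta\nu.$$

*Proof.* Call $W$ *good* if $\|A^\top y\|_q^q\le(1+\eta)\sum_jw_j|a_j^\top y|^q$ for all $y$. By Fact 3.1, this fails with probability $\delta\le d^{-C}$. If $W$ is good, then so is every $W^{+j}$, and duality gives

$$\|X(W)\|_{p,W}=\max\Big\{y^\top b':\sum_jw_j|a_j^\top y|^q\le1\Big\}\le(1+\eta)^{1/q}\nu.\tag{4}$$

In particular, $|Z_j|\le(1+\eta)\pi_j^{1/p}\nu$ whenever $W^{+j}$ is good.

We claim that $\|Z(W)\|_p\le(1+\eta)\nu$ for good $W$. We have just shown this for $p=\infty$. For finite $p$, let $y(W)$ maximize $y^\top b'-\frac1q\sum_jw_j|a_j^\top y|^q$. The optimality conditions give $|X_j(W)|^p=|a_j^\top y(W)|^q$ on the support of $W$. Increasing the coefficient of a penalty cannot increase its value at the maximizer, so $|a_j^\top y(W^{+j})|\le|a_j^\top y(W)|$. Therefore

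$$\|Z(W)\|_p^p\le\|A^\top y(W)\|_q^q\le(1+\eta)\|X(W)\|_{p,W}^p,$$

and (4) proves the claim. The first two assertions follow by averaging.

For the third, let $\bar Z_j=Z_j\mathbf 1[W^{+j}\text{ good}]$. This is independent of $w_j$, so

$$\mathbb E\bar Z_j=\mathbb E[w_j\bar Z_j]=\mathbb E\big[w_jX_j(W)\mathbf 1[W\text{ good}]\big].$$

Hence $A\,\mathbb E\bar Z=(1-\delta)b'$. The vector $Z'=Z\,\mathbf 1[W\text{ good}]$ agrees with $\bar Z$ when $W$ is good, and $\|\bar Z\|_p\le2d\nu$ always. Thus $\mathrm{OPT}(b'-A\,\mathbb EZ')\le3d\delta\nu$.

With high probability, $\phi$ equals the average of $K$ independent copies of $Z'$, each of norm at most $2\nu$. The space $\ell_p^d$ has type $\min\{p,2\}$ with constant $O(\sqrt{\log d})$. The expected distance of this average from $\mathbb EZ'$ is therefore $O(K^{-1/\bar q}\sqrt{\log d})\nu$. Fact 3.2 and the choice of $K$ finish the proof. $\square$

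So a memoryless rule achieves approximate feasibility. It remains to make feasibility exact.

### 3.2 Routing Errors Forward

We work inside the column span. For the analysis, move the pivots to positions $m+1,\dots,d$, keeping the other columns in order and all weights unchanged. Section 3.3 undoes this move. For $j\le m+1$, the matrix $Q_j=\sum_{k\ge j}w_k^0v_kv_k^\top$ is positive definite. For $j\le m$, put

$$\hat Q_j=Q_{j+1}+v_jv_j^\top,\qquad\theta_j=v_j^\top Q_{j+1}^{-1}v_j.$$

Moving the pivots only enlarges the suffix of a non-pivot, so (3) gives

$$\theta_j\le\omega_j\le\pi_j/(K\Lambda)\qquad\text{for light }j.\tag{5}$$

For $u$ supported on $[m]$, define the linear map $u\mapsto\chi=\Gamma u$ by $r_1=0$ and

$$\begin{aligned}
\chi_j&=g_ja_j^\top\hat Q_j^{-1}r_j,\qquad r_{j+1}=r_j+a_j(u_j-\chi_j)&&(j\le m),\\
\chi_j&=a_j^\top Q_{m+1}^{-1}r_{m+1}&&(j>m).
\end{aligned}\tag{6}$$

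Here $r_j$ is the demand not yet routed. Column $j$ takes its share of the electrical flow that routes $r_j$ on itself and the rest of the pilot. The pivots route $r_{m+1}$ exactly, so $A\Gamma u=Au$. This feedback resembles the self-balancing walk of Alweiss et al. (2021).

Each step of (6) uses an inexact picture of the future, and the errors could compound over $d$ steps. The next lemma shows that they do not.

**Lemma 3.4.** *Write $\Gamma_{jk}=\sqrt{g_j/g_k}\,H_{jk}$. With high probability over the pilot, for all $j\le d$ and $k\le m$,*

$$\sum_iH_{ik}^2\le2\theta_k,\qquad H_{jk}^2\le6\omega_j\theta_k,\qquad\sum_{i\text{ light}}H_{ji}^2\le56\,\omega_j.$$

*Proof.* In this proof, $w=w^0$. We change basis so that the feedback disappears. Put $Y_{m+1}=I$ and

$$Y_j=Q_j^{-1}\hat Q_jY_{j+1},\qquad z_j=Y_{j+1}^\top v_j\qquad(j\le m).$$

Put $z_j=a_j$ for $j>m$. For $j\le m+1$, let $M_j=Y_j^\top Q_jY_j\succ0$ and $\zeta_j=(Q_jY_j)^{-1}r_j$.

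For $j\le m$, we have $\hat Q_j^{-1}r_j=Y_{j+1}\zeta_j$ and $r_{j+1}=Q_{j+1}\hat Q_j^{-1}r_j+a_ju_j$. So (6) becomes

$$\chi_j=\sqrt{g_j}\,z_j^\top\zeta_j,\qquad\zeta_{j+1}=\zeta_j+M_{j+1}^{-1}z_j\,u_j/\sqrt{g_j}.$$

For pivots, $\chi_j=z_j^\top\zeta_{m+1}$. It follows that

$$H_{jk}=\mathbf 1[j>k]\,z_j^\top M_{k+1}^{-1}z_k,\qquad z_k^\top M_{k+1}^{-1}z_k=\theta_k.\tag{7}$$

Next, $M_k=Y_{k+1}^\top\hat Q_kQ_k^{-1}\hat Q_kY_{k+1}$. The Sherman–Morrison formula gives $M_k=M_{k+1}+\rho_kz_kz_k^\top$, where

$$\rho_k=\frac{2+\theta_k-w_k}{1+w_k\theta_k}=2-w_k+\frac{(w_k-1)^2\theta_k}{1+w_k\theta_k}.$$

Reveal the pilot from right to left. Then $z_k$, $\theta_k$ and $\pi_k$ are determined before $w_k$, so $(M_k)$ is an adaptive sampling process.

If $k$ is not light, then $\rho_k=1$. If $k$ is light, then (5) shows that $|\rho_k-1|\le2|w_k-1|$ and that the conditional mean $\bar\rho_k$ lies in $[1,1+1/K]$. Hence $|\rho_k-\bar\rho_k|\theta_k$ and $\mathrm{Var}(\rho_k\mid\text{past})\theta_k$ are at most $4/K$. Apply Lemma 2.1 to the vectors $\sqrt{\bar\rho_k}\,z_k$ and multipliers $\rho_k/\bar\rho_k$. With high probability,

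$$\tfrac12B_k\preceq M_k\preceq3B_k\quad(k\le m+1),\qquad\text{where }B_k=\sum_{i\ge k}z_iz_i^\top.$$

The first bound follows, since $\sum_iH_{ik}^2=z_k^\top M_{k+1}^{-1}B_{k+1}M_{k+1}^{-1}z_k\le2\theta_k$.

Now fix $j$, let $J=\min\{j,m+1\}$, and put $h_k=z_j^\top M_k^{-1}z_j$ for $k\le J$. If $\omega_j=1$, then $h_k\le2z_j^\top B_k^{-1}z_j\le2$. Otherwise, $h_k\le2z_j^\top B_{j+1}^{-1}z_j\le6\theta_j\le6\omega_j$ by (3). In both cases $h_k\le6\omega_j$, and Cauchy–Schwarz in (7) gives the second bound.

For the third, let $\alpha_k=H_{jk}^2/(1+\theta_k)^2$ for $k<J$. Sherman–Morrison gives

$$h_{k+1}-h_k=(2+\theta_k-w_k)\alpha_k.$$

This is nonnegative when $k$ is not light, so telescoping yields

$$\sum_{k\text{ light}}(2-w_k)\alpha_k\le h_J\le6\omega_j.\tag{8}$$

Condition on the pilot at positions $J$ and beyond, which fixes $\omega_j$. Each $\alpha_k$ is determined before $w_k$. Apply Fact 2.2 to the variables

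$$w_k\alpha_k\,\mathbf 1[k\text{ light},\ \alpha_k\le6\omega_j\theta_k]\le6\omega_j/K.$$

When the second bound holds, the last condition in the indicator is automatic. We obtain $\sum w_k\alpha_k\le\frac32\sum\alpha_k+\omega_j$, with both sums over light $k$. Together with (8), this gives $\sum\alpha_k\le14\omega_j$. Finally, $H_{jk}^2\le4\alpha_k$ for light $k$. $\square$

These bounds make $\Gamma$ small on sampling noise in the $\ell_p$ norm.

**Lemma 3.5.** *Fix a pilot satisfying Lemmas 2.3 and 3.4. Fix $\phi$ with $\|\phi\|_p\le2\nu$ and $|\phi_k|\le2\pi_k^{1/p}\nu$ for all $k$. For a fresh sample $W$, with high probability $\|\Gamma(W-I)\phi\|_p\le\eta\nu$.*

*Proof.* The vector in question is $S=\sum_kS^{(k)}$, where $S^{(k)}=(w_k-1)\phi_k\Gamma e_k$. Throughout, $k$ ranges over the light columns. We use Lemma 3.4, the bound (5), and the identity $\Gamma_{jk}=(\omega_j/\omega_k)^{1/p-1/2}H_{jk}$.

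First we bound the columns of $\Gamma$.

- For $p=\infty$, we have $|\Gamma_{jk}|=O(\omega_k)$.
- For $2\le p<\infty$, the entry bound gives $|\Gamma_{jk}|^p=O(\omega_k^{p-2}H_{jk}^2)$, so $\|\Gamma e_k\|_p^p=O(\omega_k^{p-1})$.
- For $p<2$, Hölder's inequality gives $\|\Gamma e_k\|_p^p\le\omega_k^{p/2-1}N^{1-p/2}(2\omega_k)^{p/2}$.

In all cases, $\|\Gamma e_k\|_p=O((\Lambda\omega_k)^{1/q})=O((\pi_k/K)^{1/q})$. Consequently, $\|S^{(k)}\|_p=O(K^{-1/q}\nu)$ always. For finite $p$, the inequality $\mathbb E|w_k-1|^p\le2\pi_k^{1-p}$ also gives

$$\sum_k\mathbb E\|S^{(k)}\|_p^p=O(K^{-p/q}\nu^p).\tag{9}$$

Next, the variance $V_j$ of the coordinate $S_j$ satisfies

$$KV_j\le\sum_k\frac{\Gamma_{jk}^2\phi_k^2}{\omega_k}=\omega_j^{2/p}\sum_k\frac{H_{jk}^2}{\omega_j}\cdot\frac{\phi_k^2}{\omega_k^{2/p}}.$$

The coefficients $H_{jk}^2/\omega_j$ sum to at most $56$. For $p=\infty$, this gives $V_j=O(\nu^2/K)$, and we finish by applying Fact 3.2 to each coordinate. For $2<p<\infty$, Jensen's inequality and the column bound give

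$$\sum_j(KV_j)^{p/2}=O\Big(\sum_{j,k}\frac{H_{jk}^2|\phi_k|^p}{\omega_k}\Big)=O(\nu^p).\tag{10}$$

For $p>2$, Rosenthal's inequality states that $\mathbb E|S_j|^p=O\big(\sum_k\mathbb E|S_j^{(k)}|^p+V_j^{p/2}\big)$. For $p\le2$, the von Bahr–Esseen inequality gives the same bound without the variance term. By (9) and (10), $\mathbb E\|S\|_p=O(K^{-1/\bar q}\nu)$. Fact 3.2 completes the proof. $\square$

### 3.3 Exact Feasibility via Coupled Solutions

*Proof of Theorem 1.* Run the first pass of Lemma 2.4. Let $b_0=b$ and $T=\lceil\log_2(8d)\rceil$. For $i=1,\dots,T$, obtain $\phi^i$ from Lemma 3.3 with $b'=b_{i-1}$. Then take another fresh sample $W_i$ and set

$$b_i=b_{i-1}-AW_i\phi^i.$$

This evaluates $\phi^i$ only on stored columns, so it needs no access to the stream.

Let $\nu_i=\mathrm{OPT}(b_i)$. Since $W_i$ is independent of $\phi^i$, Lemma 3.5 gives $\|\Gamma(W_i-I)\phi^i\|_p\le\eta\nu_{i-1}$. Moreover,

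$$b_i=(b_{i-1}-A\phi^i)-A\Gamma(W_i-I)\phi^i,$$

so $\nu_i\le2\eta\nu_{i-1}$. With one last fresh sample, let $s^*=WX(W)$ for $b'=b_T$. Then $As^*=b_T$, and (4) gives $\|s^*\|_p\le2d\nu_T\le\eta\nu_0$. Define

$$\phi=s^*+\sum_i\phi^i,\qquad s=s^*+\sum_iW_i\phi^i,\qquad x=\phi+\Gamma(s-\phi).$$

The vector $s-\phi$ vanishes on the pivots, and $Ax=As=b$. Also,

$$\|x\|_p\le\eta\nu_0+(1+2\eta)\sum_{i\ge0}(2\eta)^i\nu_0\le(1+6\eta)\mathrm{OPT}(b).$$

*Writing $x$.* By (6), each non-pivot satisfies

$$x_j=\phi_j+g_j\,a_j^\top\hat Q_j^{-1}\sum_{k<j}a_k(s_k-x_k).\tag{11}$$

The vector $s$ is supported on stored columns and is determined by the first pass. So the second pass only needs to maintain its position and the sum $\sigma$ of $a_kx_k$ over the non-pivots seen so far.

For a pivot $j$, the value $x_j$ is the coefficient of $a_j$ in $b-\sigma_{\mathrm{final}}$, expanded in the basis of pivots. Every column arriving after this pivot lies in the span of later pivots, and so does not affect that coefficient. We can therefore compute $x_j$ from the current $\sigma$ when the pivot arrives in its original position.

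*Precision.* Round each non-pivot value in (11) to a multiple of a power of two $\Delta$ before using it. If $f$ is the vector of rounding errors, the output becomes $\phi+f+\Gamma(s-\phi-f)$, which is still exactly feasible.

Let $\kappa\ge1$ bound the Euclidean norms of the coefficient vectors of $b,a_1,\dots,a_d$ in the pivot basis. Cramer's rule gives $\kappa\le d^{O(n)}$. On graphs the pivots form a spanning forest, so $\kappa\le d^{O(1)}$. Since $\theta_k\le d\kappa^2$, the column bound of Lemma 3.4 gives $\|f-\Gamma f\|_p\le d^{O(1)}\kappa\Delta$.

For $b\ne0$, we have $d^{-O(1)}\le\mathrm{OPT}(b)\le d^{O(1)}\kappa$. So $\Delta=d^{-O(1)}/\kappa$ makes the added cost at most $\eta\,\mathrm{OPT}(b)$, and $\sigma$ occupies $O(n\log(d\kappa))$ bits. All other quantities are recomputed from $b$ and the stored records. $\square$

## 4 Lower Bounds

We prove Theorem 2 here, and Theorems 3 and 4 in Appendix B. The idea is that exact feasibility forces the input to satisfy linear equations determined by the summary.

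**Fact 4.1.** *A system of linear equations of rank $D$ holds on at most a $2^{-D}$ fraction of $\{0,1\}^d$.*

Indeed, some $D$ coordinates of a solution are determined by the others. We bound the rank through the trace norm and a univariate polynomial, in the style of Razborov (2003).

*Proof of Theorem 2.* Index the columns by $z\in\{\pm1\}^n$. Column $z$ is $\xi_zz$, where $\xi\in\{0,1\}^d$ is uniform. The vector $b$ is uniform in $\{\pm1\}^n$ and arrives last.

Call $\xi$ *typical* if $\|A^\top y\|_1\ge d/4$ for every Euclidean unit vector $y$. By Khintchine's inequality, each such norm has expectation at least $d/(2\sqrt2)$. By symmetrization and contraction, the expected maximum deviation is $O(\sqrt{nd})$. So $\xi$ is typical with probability $1-o(1)$, and then duality gives $\mathrm{OPT}(b)\le4\sqrt n/d$ for every $b$.

By averaging, we can fix the algorithm's coins so that at least $1/7$ of all $\xi$ are *good*, meaning that $\xi$ is typical and the algorithm succeeds for at least $3/5$ of all $b$. Let $M$ be the $B$-bit memory before $b$ arrives. Let $f_z^{M,b}$ be the value written at position $z$ if that column is nonzero. Since the algorithm is memoryless, this depends on $\xi$ only through $M$. For typical $\xi$, success implies

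$$\sum_z\xi_zf_z^{M,b}z=b,\qquad|\xi_zf_z^{M,b}|\le4\beta\sqrt n/d.\tag{12}$$

Let $D=\lceil2^{\sqrt n/(160\beta)-4}\rceil$. Fix a good $\xi$ and a set $\mathcal Y$ of at least $d/20$ vectors $b$ on which the algorithm succeeds. We claim that the vectors $f^{M,b}$ with $b\in\mathcal Y$ span at least $D$ dimensions. It suffices to bound the rank $r$ of the matrix

$$F(b,z)=\frac{d}{4\beta\sqrt n}\,\mathbf 1[b\in\mathcal Y]\,\xi_zf_z^{M,b}\in[-1,1].$$

Consider the polynomial

$$P(t)=\mathbb E_{b,z}\Big[F(b,z)\prod_{i=1}^n(1+tb_iz_i)\Big].$$

For $|t|\le1$, the product is a probability density, so $|P(t)|\le1$. By (12), $P'(0)\ge\sqrt n/(80\beta)$.

The coefficients of $P$ are sums over disjoint sets of diagonal entries of $F/d$ in the orthonormal Fourier basis. Their absolute values therefore sum to at most the trace norm of $F/d$, which is at most $\sqrt r$. Truncating $P$ at degree $k=\lceil\frac12\log_2r\rceil+1$ thus gives a polynomial bounded by $2$ on $[-\frac12,\frac12]$. Bernstein's inequality for polynomials gives $P'(0)\le4k$. Hence $r\ge D$, as claimed.

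Now draw $b_1,\dots,b_D$ independently. Let $\mathcal E$ be the event that the algorithm succeeds on all of them and that the vectors $f^{M,b_i}$ are linearly independent. For good $\xi$, the claim shows that each draw succeeds and leaves the span of the earlier vectors with probability at least $3/5-1/20$. Thus $\Pr[\mathcal E]\ge\frac17(11/20)^D$.

On the other hand, fix $b_1,\dots,b_D$ and a value of $M$ for which the vectors are independent. The first coordinates of the equations (12) form a system of rank $D$ in $\xi$. Fact 4.1 and a union bound over $M$ give $\Pr[\mathcal E]\le2^{B-D}$. Therefore $B\ge D\log_2(1.1)-3$. $\square$

## References

- R. Alweiss, Y. P. Liu, M. Sawhney. Discrepancy minimization via a self-balancing walk. STOC, 2021.
- J. van den Brand, Z. Song, A. Weng. Computing flows in subquadratic space. arXiv:2605.09547, 2026.
- V. Braverman, P. Drineas, C. Musco, C. Musco, J. Upadhyay, D. P. Woodruff, S. Zhou. Near optimal linear algebra in the online and sliding window models. FOCS, 2020.
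- A. Chakrabarti, J. Jiang, D. P. Woodruff, T. Yasuda. Streaming algorithms for $\ell_p$ flows and $\ell_p$ regression. ICLR, 2025.
- M. B. Cohen, C. Musco, J. Pachocki. Online row sampling. APPROX/RANDOM, 2016.
- G. Goranci, R. Kyng, M. Probst Gutenberg, Y. Zhao, G. Zöcklein. An online sparsification algorithm from the book. arXiv:2607.23098, 2026.
- D. Haussler, N. Littlestone, M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. Information and Computation, 1994.
- T. Kesselheim, K. Radke, A. Tönnis, B. Vöcking. Primal beats dual on online packing LPs in the random-order model. STOC, 2014.
- I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. STOC, 1995.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.
- U. Parampalli, X. Tang, S. Boztas. On the construction of binary sequence families with low correlation and large sizes. IEEE Transactions on Information Theory, 2013.
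- A. A. Razborov. Quantum communication complexity of symmetric predicates. Izvestiya: Mathematics, 2003.
- J. Sherman. Nearly maximum flows in nearly linear time. FOCS, 2013.
- D. P. Woodruff, T. Yasuda. High-dimensional geometric streaming in polynomial space. FOCS, 2022.
- D. P. Woodruff, T. Yasuda. Online Lewis weight sampling. SODA, 2023. arXiv:2207.08268.

## A Adaptive Sampling

*Proof of Lemma 2.1.* Adding $\mu I$ to $B_0$ and $M_0$ preserves the hypotheses, and the resulting success events decrease to the desired one as $\mu\downarrow0$. So assume $B_0\succ0$. Let

$$X_k=B_k^{-1/2}M_kB_k^{-1/2}-I,\qquad\lambda=1/\sqrt{2\gamma},\qquad f(t)=\cosh(\lambda t)-1.$$

Stop the process when $\|X_k\|>1/2$. For a step taken before stopping, condition on $\mathcal F_{k-1}$ and put $u=B_k^{-1/2}z_k$, $C=B_k^{-1/2}B_{k-1}^{1/2}$ and $X'=CX_{k-1}C^\top$. Then

$$X_k=X'+(\rho_k-1)uu^\top,\qquad CC^\top=I-uu^\top,\qquad\|u\|_2^2\le\tfrac32\theta_k.$$

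Both $\lambda|\rho_k-1|\|u\|_2^2$ and $\lambda^2\mathrm{Var}(\rho_k)\|u\|_2^2$ are at most $1$. Apply the Golden–Thompson inequality to $e^{\pm\lambda X_k}$, and use $e^s\le1+s+s^2$ for $|s|\le1$. This gives

$$\mathbb E\operatorname{tr}f(X_k)\le\operatorname{tr}f(X')+u^\top f(X')u+1.$$

Let $(\mu_i,y_i)$ be orthonormal eigenpairs of $X'$, and let $s_i=(y_i^\top u)^2<1$. Then $\|C^\top y_i\|_2^2=1-s_i$. By Jensen's inequality and the bound $f(ct)\ge c^2f(t)$ for $c\ge1$,

$$y_i^\top Cf(X_{k-1})C^\top y_i\ge(1-s_i)f\Big(\frac{\mu_i}{1-s_i}\Big)\ge(1+s_i)f(\mu_i).$$

Summing over $i$ and using $C^\top C\preceq I$ gives $\operatorname{tr}f(X')+u^\top f(X')u\le\operatorname{tr}f(X_{k-1})$.

So $\operatorname{tr}f(X_k)$ starts at $0$ and grows by at most $1$ per step in expectation. It is at least $f(1/2)$ if the process stops, and Markov's inequality gives the lemma. $\square$

## B Remaining Lower Bound Proofs

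### B.1 Memoryless Algorithms on Graphs

*Proof of Theorem 3.* Take a complete bipartite graph with left vertices $1,\dots,2m$ and $m=\lfloor n/3\rfloor$ right vertices. Orient the edges from left to right, and give them independent uniform capacities $\xi_{uv}\in\{0,1\}$. The demand arrives last and is $b_i=e_{2i-1}-e_{2i}$ for a uniform $i\in[m]$.

With probability $1-o(1)$, every pair $2i-1,2i$ is joined by at least $m/8$ two-edge paths of capacity $1$. Splitting the flow evenly gives $\mathrm{OPT}(b_i)\le8m^{1/p-1}$. Fix the coins so that, for at least $1/4$ of all $\xi$, this holds and the algorithm succeeds on at least half the demands.

Suppose the algorithm uses $B$ bits. Among these $\xi$, some set $\Xi$ of density at least $2^{-B-m-2}$ in the cube shares both the memory before the demand and the set $J$ of successful demands, where $|J|\ge m/2$. Let $f_{uv}^i$ be the value written on edge $uv$ for demand $b_i$ if its capacity is $1$. Conservation at the right vertices shows that every $\xi\in\Xi$ satisfies

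$$\sum_u\xi_{uv}f_{uv}^i=0\qquad\text{for all }i\in J\text{ and all right vertices }v.$$

By Fact 4.1, this system has rank at most $B+m+2$.

Fix $\xi\in\Xi$. Let $F$ be block diagonal, with one block $(\xi_{2k-1,v}f_{2k-1,v}^i)_{i,k\in J}$ for each $v$. It arises from the matrix of the system by deleting and zeroing columns, so its rank is no larger. One unit of flow leaves vertex $2i-1$ under demand $b_i$, so $\operatorname{tr}F=|J|$.

Each successful flow contributes at most $m^2$ entries to $F$. These entries have Euclidean norm at most $m^{1-2/p}\cdot8\beta m^{1/p-1}=8\beta m^{-1/p}$. Hence

$$B+m+2\ge\operatorname{rank}F\ge\frac{(\operatorname{tr}F)^2}{\|F\|_F^2}\ge\frac{m^{1+2/p}}{128\beta^2}.\qquad\square$$

### B.2 General Replay Algorithms

*Proof of Theorem 4.* We reduce from INDEX, whose one-way communication complexity is linear in the number of bits (Kremer et al., 1995). The stream consists of a public block of columns, then Alice's columns, then Bob's vector $b$. Alice sends the memory after her columns. Bob feeds in $b$ and replays the public block, which reveals the part $x'$ of the solution on that block.

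For part 1, let Alice hold $G\in\{0,1\}^{n/2\times n/2}$, and take

$$A=\begin{pmatrix}I&G\\0&I\end{pmatrix},\qquad b=\begin{pmatrix}0\\e_i\end{pmatrix}.$$

The first $n/2$ columns are public. Feasibility forces $x'=-Ge_i$, so Bob can recover any chosen entry of $G$.

For parts 2 and 3, we adapt the $\ell_1$ cost lower bound of Chakrabarti et al. (2025), using the same code. For $n=2^k-1$ and constant $D\ge1$, there are $n^D$ vectors in $\{\pm1\}^n$ whose pairwise inner products are at most $C_D\sqrt n$ in absolute value, where $C_D\ge1$ (Parampalli et al., 2013). Keep $m\ge1$ of them, where

$$m^{1/q}\le\frac{\sqrt n}{18C_D\beta^2}.$$

The public block is $\mu I$, with $\mu=\lfloor n^{1/p}/(3\beta)\rfloor\ge n^{1/p}/(6\beta)$. Alice's block $A''$ contains the codewords selected by her $m$ bits, with zero columns in place of the others. Bob's vector $b$ is the codeword for his index.

The public block alone shows that $\mathrm{OPT}(b)\le6\beta$. Any feasible $x=(x',x'')$ satisfies

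$$n=\mu b^\top x'+b^\top A''x''.$$

If Alice selected $b$, then $\mathrm{OPT}(b)\le1$, so $\mu b^\top x'\le\mu n^{1/q}\beta\le n/3$. Otherwise,

$$|b^\top A''x''|\le C_D\sqrt n\,m^{1/q}\cdot6\beta^2\le n/3,$$

so $\mu b^\top x'\ge2n/3$. Bob can distinguish the two cases, and the algorithm needs $\Omega(m)$ bits.

For part 2, take $D=\lceil q/2\rceil$ and the largest admissible $m$; the claim is trivial if there is none. For part 3, we have $m^{1/q}=1$, so $m=n^D$ is admissible when $\beta\le n^{1/4}/\sqrt{18C_D}$. $\square$
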